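\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medbreak}

\begin{document}

\title{The Cost of an Exact Marginal in the Finite de Finetti Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the law of the first $j$ variables in an exchangeable binary vector of length $n$ is a mixture of i.i.d.\ laws. We ask how closely the first $k$ variables can be approximated by a mixture that reproduces this marginal. For fixed $j$ and large $n$, the worst-case relative entropy is shown to be of order $k/n$ when $j=2$, $k^2/n$ when $j=3$, and $(k^{j-2}/n)\log(en/k^{j-2})$ when $j\geq4$, for $k$ ranging from $(\log n)^2$ to the point where these expressions reach constant order. In particular, the rate $k^2(\log n)/n$ of Gavalakis and Kontoyiannis is optimal, logarithm included, when $j=4$ and $7\log n\leq k\leq n^{1/2-\varepsilon}$. On three letters, for every $j\geq2$, the worst-case error does not tend to zero even for $k=j+1$.
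\end{abstract}

\section{Introduction}

A random vector $(X_1,\ldots,X_n)$ is {\em exchangeable} when reordering its coordinates leaves its law unchanged. By de Finetti's theorem \cite{definetti}, an infinite binary sequence whose initial segments are exchangeable is a mixture of independent and identically distributed (i.i.d.) sequences. For finite vectors this remains approximately true, as Diaconis \cite{diaconis} and Diaconis and Freedman \cite{DF} showed in total variation.

Write $Q_k$ for the law of $(X_1,\ldots,X_k)$, $P_p$ for the Bernoulli($p$) law, and $M_{k,\mu}=\int P_p^k\,d\mu(p)$ for the mixture defined by a probability measure $\mu$ on $[0,1]$. Let $D(P\|Q)$ denote relative entropy in nats, and let $\|P-Q\|=\sum_x|P(x)-Q(x)|$. Gavalakis and Kontoyiannis \cite{GK} proved that, for a binary exchangeable vector, the law $\nu$ of $(X_1+\cdots+X_n)/n$ satisfies,
\begin{equation}\label{eq:GK}
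D(Q_k\|M_{k,\nu})\leq\frac{5k^2\log n}{n-k}.
\end{equation}
They pointed out that one mixing measure serves for all $k$, and that their argument extends to any finite alphabet. After an improvement in \cite{BGK}, a sampling inequality of Stam \cite{stam} was used in \cite{JGK} to obtain,
\begin{equation}\label{eq:stam}
D(Q_k\|M_{k,\nu})\leq\frac{k(k-1)}{2(n-1)(n-k+1)},
\end{equation}
and the order $k^2/n^2$ is the best possible in the worst case.

For a particular vector, however, $\nu$ may be far from the best choice. Short marginals are often mixtures exactly; for $Q_2$ this only requires that $X_1$ and $X_2$ be nonnegatively correlated. Yet $M_{2,\nu}\neq Q_2$ unless all the $X_i$ are almost surely equal. In this note we determine how much of (\ref{eq:GK}) and (\ref{eq:stam}) survives if the mixing measure is not allowed this avoidable error, that is, if it has to belong to the set,
$$\cE_j=\{\mu: M_{j,\mu}=Q_j\}.$$
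Throughout, $c$ and $C$ are positive constants that depend only on $j$ and may change from line to line. Put $k_2=n/2$, $k_3=n^{1/2}$, and $k_j=n^{1/(j-2)}$ for $j\geq4$, and define:
$$
\rho_2=\frac kn,\qquad
\rho_3=\frac{k^2+k^{3/2}\log n}{n},\qquad
\rho_j=\frac{k^{j-2}}{n}\log\frac{en}{k^{j-2}}\quad(j\geq4).
$$

\medskip\noindent
{\bf Theorem 1.} {\em Let $n\geq j\geq2$. If $(X_1,\ldots,X_n)$ is binary and exchangeable and $\cE_j$ is nonempty, then there is a $\mu\in\cE_j$ such that, for every $1\leq k\leq k_j$:}
$$D(Q_k\|M_{k,\mu})\leq C\rho_j.$$

\medskip\noindent
{\bf Theorem 2.} {\em Let $j\geq2$, let $n$ be sufficiently large in terms of $j$, and let $(\log n)^2\leq k\leq k_j$. There is a binary exchangeable vector of length $n$ for which $\cE_j$ is nonempty and every $\mu\in\cE_j$ satisfies:
$$D(Q_k\|M_{k,\mu})\geq c\rho_j.$$
If $j\neq3$, the same holds for $7\log n\leq k\leq k_j$.}

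\medskip

Since the relative entropy is nondecreasing in $k$, the worst-case error tends to zero if and only if $k=o(k_j)$. Matching two coordinates already replaces the rate in (\ref{eq:stam}) by its square root, and matching three reduces the range of the theorem from $k=o(n)$ to $k=o(\sqrt n)$.

With four coordinates we arrive at the rate in (\ref{eq:GK}). Theorem~1 gives a measure in $\cE_4$ with error at most $Ck^2(\log n)/n$ for all $k\leq\sqrt n$. (Beyond $\sqrt n$, the bound (\ref{eq:GK}) is weaker than the bound $\log(k+1)$ given by the uniform mixing measure.) The next result shows that this rate is forced, by one vector and over a whole range of $k$, as soon as the mixing measure improves on (\ref{eq:stam}) at length four by any power of $n$.

\medskip\noindent
{\bf Theorem 3.} {\em Let $0<\varepsilon<1/2$ and let $n$ be sufficiently large in terms of $\varepsilon$. There is a binary exchangeable vector of length $n$, with $\cE_4$ nonempty, such that every $\mu$ with $D(Q_4\|M_{4,\mu})\leq n^{-2-\varepsilon}$ satisfies:}
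$$D(Q_k\|M_{k,\mu})\geq c\,\varepsilon\,\frac{k^2\log n}{n},\qquad 7\log n\leq k\leq n^{1/2-\varepsilon}.$$

\medskip

For this vector the smallest error is zero at length four and $O(k^2/n^2)$ at length $k$, and no mixing measure comes close to both. Finally, in contrast to (\ref{eq:GK}) and (\ref{eq:stam}), Theorem~1 has no analogue on larger alphabets. In the next statement, mixing measures are defined on the simplex of laws on $\{0,1,2\}$.

\medskip\noindent
{\bf Theorem 4.} {\em For all $n>j\geq2$ there is an exchangeable vector of length $n$ with values in $\{0,1,2\}$, for which exactly one $\mu$ has $M_{j,\mu}=Q_j$, and this $\mu$ satisfies:}
$$\|Q_{j+1}-M_{j+1,\mu}\|=\frac{(j+1)!}{(j+1)^{j+1}}.$$

\medskip

For $j=2$, Pinsker's inequality $\|P-Q\|^2\leq2D(P\|Q)$ gives $D(Q_3\|M_{3,\mu})\geq2/81$, however large $n$ is.

We close the introduction with related work. Unconstrained bounds in relative entropy are surveyed in \cite{GJK}; see also \cite{HM} for refinements of Stam's inequality and \cite{YBD} for other divergences. De Finetti theorems with linear constraints on the mixture components are proved in \cite{BBFS}, and Newman \cite{newman} studies when an infinite exchangeable sequence is determined by a finite marginal. We are not aware of earlier bounds for the problem considered here. Its tools, on the other hand, have precedents. Polynomial majorants and their contact points belong to the classical theory of moment spaces \cite{KS}, and Wu and Yang \cite{WY} use Hermite interpolation to compare mixing measures through their moments. The use of duality and hypercontractivity to prescribe the low-degree part of a density on the cube follows O'Donnell and Zhao \cite{OZ}, and the shrinkage that handles $j=2$ is a standard variance correction \cite{west}.

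\section{Proof of the lower bounds}

The idea of the binary example is as follows. In a vector of length $n$, a component resembling fair coin tosses can carry a negative correlation of order $1/n$. This is enough to conceal, from every test on $j$ coordinates, a second component with a small Bernoulli parameter. Write $N_k=X_1+\cdots+X_k$ and $d=j-2$.

\medskip\noindent
{\bf Lemma 1.} Let $n\geq j\geq2$, and let $K$ be an integer with $4\leq K\leq n$ and $K^d\leq n$. Put $\kappa=(K^d/n)^{1/(d-1)}$ if $d\geq2$, and $\kappa=0$ otherwise. There is a binary exchangeable vector of length $n$ with $\cE_j$ nonempty, such that, for all $\mu$ and all $\max\{j,7\log n\}\leq k\leq K$:
$$
D(Q_k\|M_{k,\mu})\geq c\,\frac{k^d}{n}\log\frac{c}{\delta},
\qquad\mbox{where}\quad
\delta=\kappa+n\|Q_j-M_{j,\mu}\|+e^{-k/7}.
$$

\noindent
{\sc Proof.} Define points $z_0<\cdots<z_d$ as follows. Let $z_d=1/K$ and, if $d\geq1$, let $z_i=i\kappa/(dK)$ for $0\leq i<d$. Set,
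$$\Pi(z)=\prod_{i=0}^d(z-z_i),\qquad \beta_i=\frac{1}{\Pi'(z_i)(1/2-z_i)^3}.$$
For $i<d$ we have $1/(dK)\leq z_d-z_i\leq1/K$. With the choice of $\kappa$, this gives $|\Pi'(z_i)|\geq1/(d^dn)$ for every $i\leq d$, where $0^0=1$. Since also $0\leq z_i\leq1/4$,
$$|\beta_i|\leq Cn\quad(0\leq i\leq d),\qquad \beta_d\geq K^d.$$
If $g$ is a polynomial of degree at most $j$, then $g(z)/[\Pi(z)(z-1/2)^3]$ is $O(z^{-2})$ at infinity, so its residues add up to zero. That is,
\begin{equation}\label{eq:residue}
\sum_{i=0}^d\beta_ig(z_i)=\frac12\Big(\frac g\Pi\Big)''(1/2)
=\alpha_0g(1/2)+\alpha_1g'(1/2)+\alpha_2g''(1/2),
\end{equation}
with coefficients $|\alpha_i|\leq C$ that do not depend on $g$.

Let $U=P_{1/2}^n$, and let $V$ be the space of multilinear polynomials of degree at most $j$ on $\{0,1\}^n$. For $h\in V$, apply (\ref{eq:residue}) to $g(p)=\int h\,dP_p^n$. Writing $T(x)=\sum_i(2x_i-1)$ and differentiating $P_p^n(x)$ at $p=1/2$, we obtain,
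$$\sum_{i=0}^d\beta_i\int h\,dP_{z_i}^n=\int h\psi_0\,dU,\qquad
\psi_0=\alpha_0+2\alpha_1T+4\alpha_2(T^2-n).$$
Here $\|\psi_0\|_{L^2(U)}\leq Cn$. Every $h\in V$ satisfies $\|h\|_{L^2(U)}\leq e^j\|h\|_{L^1(U)}$ \cite[Theorem 9.22]{odonnell}. By the Hahn--Banach theorem, $\psi_0$ can therefore be replaced in the last identity by a function $\psi$ with $|\psi|\leq Cn$ everywhere. After averaging over permutations of the coordinates, we may assume that $\psi$ is symmetric.

Let $\mu_*$ be uniform on the $d+1$ points $z_0,\ldots,z_{d-1},1/2$, and define,
$$Q_n=M_{n,\mu_*}+\frac\gamma n\Big(\sum_{i=0}^d\beta_iP_{z_i}^n-\psi U\Big).$$
For a small enough $\gamma>0$ depending only on $j$, the measure $M_{n,\mu_*}$ absorbs the terms with $i<d$ and the term $\psi U$, so that,
$$Q_n\geq\frac{\gamma K^d}{n}P_{1/K}^n.$$
The signed measure in parentheses annihilates $V$, which contains every function of the first $j$ coordinates. Hence $Q_n$ is an exchangeable probability law and $\mu_*\in\cE_j$.

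Now consider the event $A=\{N_k=d\}$. On the one hand, since $k\leq K$,
\begin{equation}\label{eq:QA}
Q_k(A)\geq\frac{\gamma K^d}{n}\binom kdK^{-d}\Big(1-\frac1K\Big)^K\geq c\,\frac{k^d}{n}.
\end{equation}
On the other hand, let $\pi(p)=p^d(p-1/2)^2$. Treating $p\leq1/4$ and $p>1/4$ separately,
$$P_p^k(A)\leq16k^d\pi(p)+k^d(3/4)^{k-d}.$$
We have $\int\pi\,d\mu_*\leq\kappa/n$, because the integral vanishes if $d\leq1$ and is at most $(\kappa/K)^d=\kappa/n$ otherwise. Also, $\pi(p)$ is the mean under $P_p^j$ of the function $x_1\cdots x_d(x_{d+1}-1/2)(x_{d+2}-1/2)$, which is bounded by 1 in absolute value. Thus $\int\pi\,d\mu\leq\kappa/n+\|Q_j-M_{j,\mu}\|$. Finally, $n(3/4)^k\leq e^{-k/7}$, since $n\leq e^{k/7}$ and $\log(4/3)>2/7$. Therefore,
\begin{equation}\label{eq:MA}
M_{k,\mu}(A)\leq C\delta\,\frac{k^d}{n}.
\end{equation}
By data processing and the inequality $x\log(x/y)\geq x-y$, applied to the complement of $A$,
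$$D(Q_k\|M_{k,\mu})\geq Q_k(A)\log\frac{Q_k(A)}{eM_{k,\mu}(A)}.$$
Substituting (\ref{eq:QA}) and (\ref{eq:MA}) proves the lemma whenever its right-hand side is positive, and otherwise there is nothing to prove.
\qed

\noindent
{\sc Proof of Theorem 2.} Let $7\log n\leq k\leq k_j$, and use Lemma~1 with $K=k$ and $\mu\in\cE_j$. If $j=2$ or $3$, then $\delta=e^{-k/7}$ and the bound is at least $ck^{j-1}/n$ for large $n$. This is of order $\rho_j$, provided $k\geq(\log n)^2$ when $j=3$.

If $j\geq4$, put $w=k^d/n$. Then $e^{-k/7}\leq1/n\leq\kappa$, so $\delta\leq2w^{1/(d-1)}$. The bound is at least $cw\log(e/w)$ as long as $w\leq w_0$, for a small constant $w_0$. When $w_0<w\leq1$, use the example constructed for $k'=\lfloor(w_0n)^{1/d}\rfloor$. Its error at length $k'$ is at least a positive constant, and by data processing so is its error at length $k$.
\qed

\noindent
{\sc Proof of Theorem 3.} Use Lemma~1 with $j=4$ and $K=\lfloor n^{1/2-\varepsilon}\rfloor$. By Pinsker's inequality,
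$$\delta\leq n^{-2\varepsilon}+\sqrt2\,n^{-\varepsilon/2}+n^{-1}\leq4n^{-\varepsilon/2},$$
so that $\log(c/\delta)\geq(\varepsilon/4)\log n$ for large $n$.
\qed

\noindent
{\sc Proof of Theorem 4.} Write laws on $\{0,1,2\}$ as $q=(q_0,q_1,q_2)$, and identify $p\in[0,1]$ with $(1-p,p,0)$. Let $\sigma_0$ give mass $2^{-j}\binom{j+1}{i}$ to $i/(j+1)$ for each even $i$ with $0\leq i\leq j+1$, and let $\sigma_1$ do the same for odd $i$. Both are probability measures. Up to sign, $\int g\,d(\sigma_1-\sigma_0)$ is $2^{-j}$ times a difference of $g$ of order $j+1$ and step $1/(j+1)$. It vanishes on polynomials of degree at most $j$, and has absolute value $2^{-j}(j+1)!/(j+1)^{j+1}$ on polynomials of degree $j+1$ with leading coefficient $\pm1$.

Let $t=1/(2n)$, and obtain $\mu_*$ from $\sigma_0$ by moving its atom at $(1,0,0)$ to $q^*=(1-t,0,t)$. As $(1-t)^n\geq1/2$, we have $M_{n,\mu_*}\geq\frac12M_{n,\sigma_0}$. Consequently,
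$$Q_n=M_{n,\mu_*}+\tfrac12\big(M_{n,\sigma_1}-M_{n,\sigma_0}\big)$$
is an exchangeable probability law with $Q_j=M_{j,\mu_*}$. Summing over the $2^{j+1}$ binary strings shows that $\|Q_{j+1}-M_{j+1,\mu_*}\|$ has the stated value.

For uniqueness, suppose that $M_{j,\mu}=Q_j$, so that $\mu$ and $\mu_*$ agree on polynomials in $q$ of degree at most $j$. In particular $q_1q_2=0$, $\mu$-almost surely. If $j=2$, the integral of $(3q_1/2+q_2/t-1)^2$ also vanishes. Hence $\mu$ is carried by $q^*$ and $(1/3,2/3,0)$, and the mean of $q_2$ fixes the weights.

If $j\geq3$, the integral of $q_2(q_2-t)^2$ vanishes, so on $\{q_2>0\}$ the measure $\mu$ is a single atom at $q^*$, whose weight is again fixed by the mean of $q_2$. What remains of $\mu$ and of $\mu_*$ are two measures on $[0,1]$ with equal moments up to order $j$. Take the product of $(p-i/(j+1))^2$ over even $i$ with $0<i<j+1$, and multiply it by $1-p$ if $j$ is odd. This polynomial has degree $j$, is nonnegative on $[0,1]$, and vanishes exactly at the remaining atoms of $\mu_*$. Both measures are therefore carried by these points, of which there are at most $j$, and their moments force them to coincide.
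\qed

\section{Proof of the upper bounds}

We begin with some notation. Let $v(p)=p(1-p)$ and $\theta=Q_2(1,0)$, so that $\int v\,d\mu=\theta\leq1/4$ for all $\mu\in\cE_j$. If $\theta=0$, the $X_i$ are almost surely equal and $M_{k,\nu}=Q_k$ for every $k$, so we assume $\theta>0$. The case $j=2$ has a direct proof, given at the end. Until then, $j\geq3$ and,
$$r=\max\{2,j-2\},\qquad\mbox{so that}\quad k_j=n^{1/r}.$$

For $f\in C^j[0,1]$ write $|f|_m=\max_{2\leq i\leq m}\|f^{(i)}\|_\infty$, with $|f|_1=0$. We use three standard properties of divided differences, all valid with repeated nodes \cite{deboor}. First, $f[y_0,\ldots,y_i]=f^{(i)}(\xi)/i!$ for some $\xi$ in the convex hull of the nodes. Second, for any list of nodes $L$,
\begin{equation}\label{eq:rec}
(x-y)f[x,y,L]=f[x,L]-f[y,L].
\end{equation}
Third, the polynomial of degree at most $j$ that interpolates $f$ at $y_0,\ldots,y_j$, counting multiplicities, is given by Newton's formula, $\sum_{i=0}^jf[y_0,\ldots,y_i]\prod_{l<i}(p-y_l)$.

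The following lemma selects the mixing measure. Its point is that the leading term involves only $r$ derivatives, although $j$ moments are prescribed.

\medskip\noindent
{\bf Lemma 2.} There is a $\mu\in\cE_j$ such that, for all $f\in C^j[0,1]$,
\begin{equation}\label{eq:smooth}
\Big|\int f\,d(\nu-\mu)\Big|\leq\frac{C\theta}{n}\Big(|f|_r+\frac{|f|_j}{n}\Big).
\end{equation}
If $j=3$, the same $\mu$ also satisfies,
\begin{equation}\label{eq:smooth3}
\Big|\int f\,d(\nu-\mu)\Big|\leq\frac{C}{n}\Big(\|f'\|_\infty+\|vf''\|_\infty+\frac{|f|_3}{n}\Big).
\end{equation}

\noindent
{\sc Proof.} Fix first a polynomial $f$. By a {\em majorant} of a function we mean a polynomial of degree at most $j$ that is no smaller than it on $[0,1]$. Call a majorant $g$ of $f$ {\em tight} if $g-f$ vanishes identically or has at least $j+1$ zeros in $[0,1]$, counting multiplicities.

Every majorant $g_0$ of $f$ lies above a tight one. Indeed, in the compact set of majorants below $g_0$, choose $g$ with the least integral over $[0,1]$. Suppose $g$ is not tight, and let $z$ run over the zeros of $g-f$ in $[0,1]$, with multiplicities $m_z$. Interior zeros have even multiplicity, so $\prod_z|p-z|^{m_z}$ agrees on $[0,1]$ with a polynomial of degree at most $j$. A small positive multiple of it can be subtracted from $g$ without going below $f$, a contradiction.

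For a polynomial $g$ of degree at most $j$, let $\Lambda(g)$ be the common value of $\int g\,d\mu$ over $\mu\in\cE_j$. For continuous $h$, let $\Lambda^*(h)$ be the infimum of $\Lambda(g)$ over the majorants of $h$. This is a finite sublinear functional, so there is a linear functional below $\Lambda^*$ that agrees with it at $f$. That functional is positive and extends $\Lambda$, so it is integration against some $\mu_f\in\cE_j$. By Newton's formula the tight majorants of $f$ form a bounded set. Hence the infimum $\Lambda^*(f)$ is attained, and it is attained by a tight $g$. Since $\int(g-f)\,d\mu_f=0$, the measure $\mu_f$ is carried by $\{g=f\}$.

The mean of $g(N_n/n)$ depends only on $Q_j$, so it is the same under $Q_n$ and $M_{n,\mu_f}$. Writing $S_{n,x}$ for a binomial$(n,x)$ variable, we get,
\begin{equation}\label{eq:contact}
\int f\,d(\nu-\mu_f)\leq\int g\,d(\nu-\mu_f)=\int\big[\EE g(S_{n,x}/n)-g(x)\big]\,d\mu_f(x).
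\end{equation}
The last integrand vanishes at $0$ and $1$. Any other $x$ with $g(x)=f(x)$ is at least a double zero of $g-f$, so $g$ interpolates $f$ at some nodes $x,x,y_0,\ldots,y_{j-2}$. Newton's formula gives $|g|_j\leq C|f|_j$, and,
$$\frac{g''(x)}2=\sum_{i=0}^{j-2}f[x,x,y_0,\ldots,y_i]\prod_{l<i}(x-y_l).$$
The term $i=0$ is $f[x,x,y_0]$, and by (\ref{eq:rec}) the term $i=1$ is $f[x,x,y_1]-f[x,y_0,y_1]$. For $i\geq2$, put $L=(y_2,\ldots,y_i)$ and use (\ref{eq:rec}) twice:
$$(x-y_0)(x-y_1)f[x,x,y_0,y_1,L]=f[x,x,L]-f[x,y_1,L]-f[x,y_0,L]+f[y_0,y_1,L].$$
The differences on the right have order $i\leq j-2$. Thus $|g''(x)|\leq C\omega_f(x)$, where,
$$\omega_f(x)=\max_{y,z\in[0,1]}|f[x,y,z]|+|f|_{j-2}.$$
The variable $Z=S_{n,x}/n-x$ has mean zero and variance $v(x)/n$. Its third and fourth moments are at most $v(x)/n^2$ in absolute value, and so are its higher moments, since $|Z|\leq1$. Expanding $g$ around $x$ in (\ref{eq:contact}) yields $\int f\,d(\nu-\mu_f)\leq C\cN(f)$, with,
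$$\cN(f)=\frac1n\sup_{\mu'\in\cE_j}\int v\,\omega_f\,d\mu'+\frac{\theta}{n^2}|f|_j.$$

Next we remove the dependence of $\mu_f$ on $f$. As $\cN$ is a continuous seminorm on $C^j[0,1]$, the expression $\int f\,d(\nu-\mu)-C\cN(f)$ is concave and continuous in $f$. It is affine and continuous in $\mu$ on the weakly compact convex set $\cE_j$. By the minimax theorem \cite{sion}, one $\mu\in\cE_j$ makes it nonpositive for all polynomials $f$. By density, and by changing the sign of $f$, we obtain $|\int f\,d(\nu-\mu)|\leq C\cN(f)$ on all of $C^j[0,1]$. Since $\omega_f\leq2|f|_r$, this proves (\ref{eq:smooth}).

For (\ref{eq:smooth3}) it suffices to check that, for $0<x<1$,
$$v(x)|f[x,y,z]|\leq4\|f'\|_\infty+\|vf''\|_\infty.$$
If $y$ or $z$ is at distance at least $v(x)/2$ from $x$, this follows from (\ref{eq:rec}). Otherwise $f[x,y,z]=f''(\xi)/2$ with $|\xi-x|\leq v(x)/2$, and then $v(\xi)\geq v(x)/2$.
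\qed

From now on $\mu$ is the measure of Lemma~2; it does not depend on $k$. Fix $1\leq k\leq n^{1/r}$, and put $w=k^r/n$ and $W=\theta w$. Since $j\leq r+2$ and $k^2\leq n$, the bound (\ref{eq:smooth}) shows that, for any real $1\leq m\leq k$:
\begin{equation}\label{eq:scale}
\mbox{if }\ \|f^{(i)}\|_\infty\leq Cm^i\ \mbox{ for }2\leq i\leq j,\quad\mbox{then}\quad
\Big|\int f\,d(\nu-\mu)\Big|\leq CW\Big(\frac mk\Big)^2.
\end{equation}
Let $a$ and $b$ be the probability mass functions of the number of 1s under $M_{k,\nu}$ and $M_{k,\mu}$, respectively. Write $u(s)=\max\{a(s)-b(s),0\}$ and $\tau=\sum_su(s)$.

\medskip\noindent
{\bf Lemma 3.} We have $\sum_s(1+\min\{s,k-s\})u(s)\leq CW$. If $j=3$, then also $\tau\leq Ck/n$.

\medskip\noindent
{\sc Proof.} For a function $\phi$ on $\{0,\ldots,k\}$, let $f(p)=\EE\phi(S)$ with $S=S_{k,p}$. Then $\sum_s\phi(s)(a(s)-b(s))=\int f\,d(\nu-\mu)$. With $\Delta$ denoting the forward difference, direct differentiation gives,
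\begin{align}
f^{(i)}(p)&=k(k-1)\cdots(k-i+1)\,\EE\,\Delta^i\phi(S_{k-i,p}),\qquad i\leq k,\label{eq:der1}\\
v(p)^2f''(p)&=\EE\Big[\phi(S)\big\{(S-kp)^2-(1-2p)(S-kp)-kv(p)\big\}\Big].\label{eq:der2}
\end{align}
Suppose that $|\phi(s)|\leq1+\min\{s,k-s\}$. We claim that $|f''(p)|\leq Ck^2$, and by symmetry we may take $p\leq1/2$. If $kp\leq1$, this follows from (\ref{eq:der1}). If $kp>1$, both factors inside the expectation in (\ref{eq:der2}) have $L^2$ norm at most $Ckp$, and it follows from the Cauchy--Schwarz inequality. Applying the claim to $\Delta^{i-2}\phi$ on $\{0,\ldots,k-i+2\}$ and using (\ref{eq:der1}), we get $\|f^{(i)}\|_\infty\leq Ck^i$ for $2\leq i\leq j$. The first assertion is now (\ref{eq:scale}) with $m=k$ and $\phi(s)=(1+\min\{s,k-s\})\IND_{\{u(s)>0\}}$.

For the second, take $\phi=\IND_{\{u>0\}}$. By (\ref{eq:der1}), $\|f'\|_\infty\leq k$ and $|f|_3\leq Ck^3\leq Ckn$. By (\ref{eq:der2}) and the bound $\EE|S-kp|\leq2kv(p)$, we have $\|vf''\|_\infty\leq4k$. The result follows from (\ref{eq:smooth3}).
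\qed

To pass to relative entropy we need lower bounds on $b$. Put $\lambda=\log(1/\theta)>1$. Jensen's inequality gives $b(s)\geq\int v^k\,d\mu\geq\theta^k$, that is,
\begin{equation}\label{eq:crude}
\log\frac1{b(s)}\leq k\lambda.
\end{equation}
Used alone, this would cost a factor of $k$. The next lemma avoids that loss by applying (\ref{eq:scale}) at all scales.

\medskip\noindent
{\bf Lemma 4.} With the convention that the last term is zero when $\tau=0$:
$$\sum_su(s)\log\frac1{b(s)}\leq C\lambda\Big(W+\sqrt{W\tau}\,\log\frac e\tau\Big).$$

\noindent
{\sc Proof.} By the symmetry between 0s and 1s, it is enough to sum over $s\leq k/2$. For $t=1,2,4,\ldots,$ let $I_t$ be the set of integers $s\leq k/2$ with $t\leq s<2t$, and put,
$$u_t=\sum_{s\in I_t}u(s),\qquad L_t=\max_{s\in I_t}\log\frac1{b(s)}.$$
Only blocks with $u_t>0$ are considered. By Lemma~3, $u(0)+\sum_ttu_t\leq CW$. We will show that, for a suitable constant $C_1$,
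\begin{align}
L_t&\leq C\lambda\Big(t\log\frac e{u_t}+\frac{W}{tu_t}\Big)&&\mbox{for every block,}\label{eq:block1}\\
L_t&\leq C\lambda\Big(t+\log\frac e{u_t}\Big)&&\mbox{if }u_t\geq C_1W/t^2.\label{eq:block2}
\end{align}

To prove (\ref{eq:block1}), let $C_0$ be a large constant and set,
$$H=4t+2\log\frac2{u_t}+\frac{C_0W}{tu_t},\qquad h=\frac Hk.$$
If $h>1/4$, then (\ref{eq:crude}) suffices, so assume $h\leq1/4$. By Markov's inequality, $\PP(S_{k,p}\in I_t)\leq kp/t$ for all $p$, while for $p>h$,
$$\PP(S_{k,p}\in I_t)\leq4^t\,\EE2^{-S_{k,p}}\leq4^te^{-H/2}\leq u_t/2.$$
As $a(I_t)\geq u_t$, it follows that $\int_{[0,h]}p\,d\nu\geq tu_t/(2k)$. Fix a smooth $\chi$ on $[0,\infty)$ with $\IND_{[0,1]}\leq\chi\leq\IND_{[0,2]}$, and apply (\ref{eq:scale}) to $f(p)=(p/h)\chi(p/h)$ with $m=1/h$. If $C_0$ is large enough, this gives,
$$\int_{[0,2h]}p\,d\mu\geq\frac{tu_t}{2k}-\frac{CW}{kH}\geq\frac{tu_t}{4k}.$$
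For $s\in I_t$, Jensen's inequality and the bound $\binom ks\geq(k/s)^s$ now yield,
$$b(s)\geq\Big(\frac ks\Big)^s(1-2h)^k\Big(\frac{tu_t}{4k}\Big)^s\geq e^{-4H}\Big(\frac{u_t}8\Big)^{2t},$$
which proves (\ref{eq:block1}).

If $u(0)>0$, the same argument applies to $s=0$. Define $H$ with $t=1$ and with $u(0)$ in place of $u_t$, and again assume $h\leq1/4$. Then $\nu([0,h])\geq u(0)/2$, and the test function $\chi(p/h)$ gives $\mu([0,2h])\geq u(0)/4$. Hence $b(0)\geq e^{-4H}u(0)/4$. Together with (\ref{eq:crude}) for the case $h>1/4$, this shows that,
\begin{equation}\label{eq:zero}
u(0)\log\frac1{b(0)}\leq C\lambda\Big(u(0)\log\frac e{u(0)}+W\Big).
\end{equation}

To prove (\ref{eq:block2}), we may assume by (\ref{eq:crude}) that $t\leq k/16$. Fix a smooth $\zeta$ with $\IND_{[1,2]}\leq\zeta\leq\IND_{[1/2,4]}$. By (\ref{eq:der1}), the function $f(p)=\EE\zeta(S_{k,p}/t)$ satisfies the hypothesis of (\ref{eq:scale}) with $m=k/t$. So, if $C_1$ is large enough,
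$$b([t/2,4t])\geq u_t-CW/t^2\geq u_t/2,$$
and some integer $s'\in[t/2,4t]$ has $b(s')\geq u_t/(8t)$. To transfer this bound to the whole block, consider,
$$F(s)=16t-\log\int\Big(\frac{kp}t\Big)^s(1-p)^{k-s}\,d\mu(p),\qquad0<s\leq8t.$$
This function is finite because $\theta>0$, and concave by H\"older's inequality. It is nonnegative, since the integrand is at most $(kp/t)^se^{-kp/2}\leq(2s/(et))^s\leq e^{16t}$. These properties imply that $F(s)\leq8F(s')$ for all $s\in[t/2,4t]$. Moreover, $(k/s)^s\leq\binom ks\leq(ek/s)^s$ shows that $|F(s)+\log b(s)|\leq Ct$ for integers $s$ in this interval. Therefore $L_t\leq8\log(8t/u_t)+Ct$, which proves (\ref{eq:block2}).

It remains to add up $u_tL_t$, using (\ref{eq:block2}) where it applies and (\ref{eq:block1}) elsewhere. The terms $tu_t$ and $W/t$ sum to at most $CW$. For the logarithmic terms, write $\ell=\log(e/\tau)$ and note that,
$$x\log\frac ex\leq4\ell\,\tau^{1/4}x^{3/4}\leq4\ell\sqrt{\tau x},\qquad0<x\leq\tau.$$
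Thus $u_t\log(e/u_t)\leq C\ell\sqrt{W\tau/t}$. These terms sum to at most $C\ell\sqrt{W\tau}$, and the logarithmic term in (\ref{eq:zero}) obeys the same bound. Finally, on blocks with $u_t<C_1W/t^2$, putting $t_0=\sqrt{W/\tau}$,
$$tu_t\log\frac e{u_t}\leq C\ell\,t\,\tau^{1/4}\min\Big\{\tau,\frac W{t^2}\Big\}^{3/4}
=C\ell\sqrt{W\tau}\,\min\Big\{\frac t{t_0},\sqrt{\frac{t_0}t}\Big\}.$$
The last minimum has bounded sum over the powers of two, and the lemma follows.
\qed

\noindent
{\sc Proof of Theorem 1.} Suppose first that $j\geq3$. The mixture $M_{k,\nu}$ is the law of $(X_{J_1},\ldots,X_{J_k})$, where the indices $J_i$ are i.i.d., uniform on $\{1,\ldots,n\}$, and independent of the $X_i$. Restricting to distinct indices, as in \cite{freedman,GJK}, gives $M_{k,\nu}\geq(1-k^2/(2n))Q_k$. Since $k^2\leq n$,
$$D(Q_k\|M_{k,\mu})\leq\frac{k^2}n+2\sum_{s:\,a(s)>b(s)}a(s)\log\frac{a(s)}{b(s)}.$$
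For $0<y<x\leq1$ we have $x\log(x/y)\leq(x-y)(1+\log(1/y))$. Applying Lemmas~3 and~4, and noting that $\lambda\theta$ and $\lambda\sqrt\theta$ are bounded, we find,
$$D(Q_k\|M_{k,\mu})\leq C\Big(w+\sqrt{w\tau}\,\log\frac e\tau\Big).$$
If $\tau\leq Cy$ for some $y\in(0,1]$, then $\sqrt\tau\log(e/\tau)\leq C\sqrt y\log(e/y)$. By Lemma~3 we may take $y=w$ when $j\geq4$, and $y=k/n$ when $j=3$. In both cases the resulting bound is $C\rho_j$.

Now let $j=2$. Put $Y=N_n/n$, $m=\EE Y$ and $\sigma^2={\rm Cov}(X_1,X_2)\geq0$. Then $\theta=m(1-m)-\sigma^2$ and ${\rm Var}(Y)=\sigma^2+\theta/n$. Define $\alpha\in[0,1]$ by $\alpha^2=\sigma^2/{\rm Var}(Y)$, and let $\mu$ be the law of $Y'=\alpha Y+(1-\alpha)m$. It has mean $m$ and variance $\sigma^2$, so $\mu\in\cE_2$. By convexity and the $\chi^2$ bound on relative entropy,
$$\EE D(P_Y\|P_{Y'})\leq(1-\alpha)\EE D(P_Y\|P_m)\leq\frac{(1-\alpha^2){\rm Var}(Y)}{m(1-m)}\leq\frac1n.$$
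Let $Q_{k|Y}$ be the conditional law of $(X_1,\ldots,X_k)$ given $Y$. Its one-dimensional marginals are $P_Y$, so joint convexity gives,
$$D(Q_k\|M_{k,\mu})\leq\EE D(Q_{k|Y}\|P_{Y'}^k)=\EE D(Q_{k|Y}\|P_Y^k)+k\,\EE D(P_Y\|P_{Y'}).$$
The vector remains exchangeable given $Y$, so by (\ref{eq:stam}) the first term is at most $k/(2n)$ for $k\leq n/2$. Hence $D(Q_k\|M_{k,\mu})\leq3k/(2n)$.
\qed

\noindent
{\bf Remarks. } The proofs also determine the worst-case error in total variation. For $j\geq3$, large $n$ and $7\log n\leq k\leq k_j$, it is of order $k^{j-2}/n$. The upper bound follows from Lemma~3 and the estimate $\|Q_k-M_{k,\nu}\|\leq4k/n$ of \cite{DF}. The lower bound follows from (\ref{eq:QA}) and (\ref{eq:MA}), with $K$ chosen as in the proof of Theorem~2. In this range, then, matching three coordinates leaves the order $k/n$ in total variation unchanged, although it raises the relative entropy from $k^2/n^2$ to at least order $k^2/n$.

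Some lower limit on $k$ is needed in Theorems~2 and~3. Fix $k\geq j\geq3$. Whatever the indices $J_i$, the conditional law of $(X_{J_1},\ldots,X_{J_k})$ is within $O(\theta)$ of the law of $(X_1,\ldots,X_1)$. As repeated indices have probability $O(1/n)$, this and Lemma~3 give $\|Q_k-M_{k,\mu}\|=O(\theta/n)$. Since $M_{k,\mu}\geq\theta^k$ pointwise, the relative entropy is both $O(\theta^{2-k}/n^2)$ and $O(\lambda\theta/n)$. Using the first bound when $\theta\geq n^{-1/k}$ and the second otherwise shows that it is $O(n^{-1-1/k}\log n)$, which is $o(1/n)$.

Finally, Theorem~1 assumes that $Q_j$ is a mixture. For a general binary exchangeable vector one could instead require $\mu$ to minimise $D(Q_j\|M_{j,\mu})$. Theorems~2 and~3 are lower bounds for that problem as well, but we have not proved matching upper bounds for it.

\end{document}
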